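\documentclass[11pt]{jmlr}
\makeatletter
\renewcommand{\ps@jmlrtps}{\ps@plain}
\makeatother
\usepackage{times}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Opt}{\mathcal R^*}
\newcommand{\eps}{\varepsilon}
\title[One Posterior for Two Coefficients]{One Posterior for Two Coefficients:\\A Short Proof That a Memorization Bound\\Has No Constant-Factor Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Assylbekov and Takhanov showed that the penalty in Feldman's memorization lower bound can exceed the true excess risk by a factor asymptotic to $\frac2{15}(\frac43)^n$, where $n$ is the sample size. We give a shorter proof of their theorem, for the same priors and with the same constants. The original proof estimates four expectations over seven classes of weight configurations. Ours computes one posterior distribution, supported on five values. Feldman's coefficient is its mean, and the true cost of an error is asymptotic to its conditional mean on two of those values. The method extends to every fixed domain with at least four points. There the factor has order $2^{n/2}$, and we show that this order is the largest possible.
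\end{abstract}

\section{Introduction}
A point that occurs once in a training sample may be common or extremely rare, and the cost of mislabeling it depends on which. Theorem~2.3 of \citet{feldman2021} charges a learner
\[
 \tau_{n,\ell}=\E[D_x\mid C_x=\ell]
\]
for each mislabeled point $x$ seen $\ell$ times, where $D_x$ is the unknown probability of $x$ and $C_x$ is its count in a sample of size $n$. It asserts that the total charge is at most the learner's excess risk.

\citet{at2026} disproved this assertion: the counts of the other points carry further information about $D_x$. Their main quantitative theorem (Section~4, Theorem~3) gives three-point models and learners with
\[
 \frac{\text{expected charge}}{\text{excess risk}}\sim\frac2{15}\left(\frac43\right)^n,
\]
so the bound cannot be saved by a constant factor. They write $\tau_{n,1}$ and the true cost as two separate ratios of expectations. Each of the four expectations is then estimated on seven classes of weight configurations, and the resulting $28$ limits are tabulated in their Appendix~B.

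This note makes two contributions. First, Section~\ref{sec:proof} proves the whole theorem by revealing the sample in two stages. The first stage reveals that point~$1$ is a singleton. Five evaluations of $t(1-t)^{n-1}$ then give the posterior of $D_1$, whose mean is $\tau_{n,1}$. The second stage reveals that the other $n-1$ draws all coincide. This has probability tending to one if the other two weights differ, and probability $2^{2-n}$ if they are equal. Its effect is to delete three of the five values, so the true cost can be read from the posterior already computed.

Second, Section~\ref{sec:larger} applies the two-stage argument to larger domains and determines the order of the worst possible ratio there. That section is not needed for the proof of the theorem.

\paragraph{Related work and scope.}
The model is Feldman's. As \citet{at2026} observe, his coefficient has the form of a frequency formula of \citet{good1953}. The statement of Theorem~\ref{thm:main}, the frequency lists, the exceptional event and the learner are all due to \citet{at2026}. So is the explanation that equal weights are what make $\tau_{n,1}$ large. Their proof, the only earlier one we know, is already elementary; what we change is the evaluation of the two coefficients. Splitting a multinomial sample into one count and the remaining draws is standard. Lemma~\ref{lem:risk} is also standard, and is an averaged special case of their risk decomposition. We prove it directly and use no result from any cited paper. We do not revisit their corrected bound or their criterion for multiplicity-only coefficients.

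\section{Model and excess risk}\label{sec:model}
The domain is $\{1,\ldots,N\}$. Fix a list of $N$ positive numbers, draw weights $W_1,\ldots,W_N$ independently and uniformly from its $N$ entries, and put
\[
 D_x=W_x/T,\qquad T=W_1+\cdots+W_N.
\]
The law of $D$ is invariant under permutations of the domain. It is unaffected by rescaling the list, so we do not normalize lists to sum to one.

The labels $f(1),\ldots,f(N)$ are independent fair bits, independent of the weights. Feldman's bound is asserted for every labeling prior, so this one suffices for a counterexample. Given the weights and labels, the inputs $X_1,\ldots,X_n$ are drawn independently from $D$, and $C_x$ is the number of them equal to $x$. A learner $A$ uses the sample $S=((X_i,f(X_i)))_{i\le n}$ and independent randomness to produce a binary function $h$ on the domain.

\paragraph{Risk and penalty.}
The risk of $A$ and the optimal risk are
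\[
 \Risk(A)=\E\sum_xD_x\ind\{h(x)\ne f(x)\},\qquad \Opt=\inf_A\Risk(A).
\]
Since $C_x$ is binomial given $D$, Feldman's coefficient is
\[
 \tau_{n,\ell}=\E[D_1\mid C_1=\ell]
 =\frac{\E[D_1^{\ell+1}(1-D_1)^{n-\ell}]}{\E[D_1^{\ell}(1-D_1)^{n-\ell}]}.
\]
The averaged form of his bound reads $\Risk(A)-\Opt\ge P(A)$, with the penalty
\[
 P(A)=\sum_{\ell=1}^n\tau_{n,\ell}\,\E\bigl[\#\{x:C_x=\ell,\ h(x)\ne f(x)\}\bigr].
\]

\begin{lemma}[Excess risk with fair labels]\label{lem:risk}
Every learner satisfies
\[
 \Risk(A)-\Opt=\E\sum_{x:C_x>0}D_x\ind\{h(x)\ne f(x)\}.
\]
\end{lemma}
\begin{proof}
Given $D$, $S$ and $h$, the label of an unseen point is still a fair bit. The unseen points therefore contribute the same amount to the risk of every learner. The observed points contribute the displayed expectation, which is nonnegative and vanishes for a learner that repeats the observed labels.
\end{proof}

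\section{The exponential failure from one posterior}\label{sec:proof}
For $n\ge3$, let $\eps=2^{-n/2}$ and take the list $(\eps,\eps,1)$. Let $E_n$ be the event that one point occurs once and another occurs $n-1$ times. Set
\[
 q_{n,1}=\E[D_1\mid C_1=1,\ C_2=n-1]=\E[D_1\mid C_1=1,\ E_n],
\]
where the two expressions agree by symmetry. We write $a_n\sim b_n$ when $a_n/b_n\to1$ as $n\to\infty$. The theorem was originally stated for even $n$, but parity plays no role.

\begin{theorem}[Assylbekov and Takhanov]\label{thm:main}
For the lists $(\eps,\eps,1)$,
\begin{equation}
 \tau_{n,1}\sim\frac16\left(\frac{2\sqrt2}3\right)^n,\qquad
 q_{n,1}\sim\frac54\,2^{-n/2},\qquad
 \frac{\tau_{n,1}}{q_{n,1}}\sim\frac2{15}\left(\frac43\right)^n.
 \label{eq:main}
\end{equation}
Moreover, some permutation-equivariant learner $A_n$ has
\begin{equation}
 \frac{P(A_n)}{\Risk(A_n)-\Opt}=\frac{\tau_{n,1}}{q_{n,1}}\longrightarrow\infty.
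 \label{eq:ratio}
\end{equation}
Hence there is no $c>0$ for which $\Risk(A)-\Opt\ge c\,P(A)$ holds for all lists, sample sizes and learners.
\end{theorem}
\begin{proof}
We use $2^{-n}=\eps^2$ and $(1+O(\eps))^n\to1$ throughout.

\emph{First stage: condition on $C_1=1$.}
The sum $R=W_2+W_3$ equals $2\eps$, $1+\eps$ or $2$, with probabilities $4/9$, $4/9$ and $1/9$. Independently, $W_1$ equals $\eps$ or $1$, with probabilities $2/3$ and $1/3$. Thus $D_1=W_1/(W_1+R)$ takes five values $t_1<\cdots<t_5$:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{r|ccccc}
 t_i= & \frac{\eps}{2+\eps} & \frac{\eps}{1+2\eps} & \frac13 & \frac1{2+\eps} & \frac1{1+2\eps}\\ \hline
 27\,\Pp(D_1=t_i)= & 2 & 8 & 9 & 4 & 4\\
 t_i(1-t_i)^{n-1}\sim & \eps/2 & \eps & \frac12(\frac23)^n & \eps^2 & (2\eps)^{n-1}
\end{array}
\]
By Bayes' rule, $p_i=\Pp(D_1=t_i\mid C_1=1)$ is proportional to the product of the quantities in the last two rows. Because $2/3<2^{-1/2}$, the sum of these products is asymptotic to $9\eps$. Hence
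\[
 p_2\to\frac89,\qquad
 p_3\sim\frac12\left(\frac{2\sqrt2}3\right)^n,\qquad
 p_4\sim\frac49\eps,\qquad
 p_5=o(\eps).
\]
For $i\ne3$, either $t_i$ or $p_i$ is $O(\eps)$, while $\eps=o(p_3)$. So $\tau_{n,1}=\sum_ip_it_i\sim p_3/3$, which is the first claim in \eqref{eq:main}.

\emph{Second stage: condition also on $E_n$.}
Given the weights and $C_1=1$, the other $n-1$ draws fall independently on points $2$ and $3$, with probabilities $W_2/R$ and $W_3/R$. The event $E_n$ says that they all coincide. If $W_2=W_3$, this has probability $2^{2-n}=4\eps^2$. If $W_2\ne W_3$, it has probability $r=(1+\eps^{n-1})/(1+\eps)^{n-1}\to1$. The latter case is $R=1+\eps$, that is, $D_1\in\{t_2,t_4\}$. Bayes' rule now gives
\[
 q_{n,1}=\frac{r\,(p_2t_2+p_4t_4)+O(\eps^2)}{r\,(p_2+p_4)+O(\eps^2)}
 \sim\frac{\frac89\eps+\frac29\eps}{\frac89}=\frac54\eps.
\]
This is the second claim in \eqref{eq:main}, and the third follows by division.

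\emph{The learner.}
Let $A_n$ toss independent fair coins on unseen points and repeat every observed label, with one exception: on $E_n$, it reverses the label of the singleton. The rule does not use the names of the points, so it is permutation-equivariant. It makes one error on the sample when $E_n$ occurs and none otherwise, so $P(A_n)=\tau_{n,1}\Pp(E_n)$. By Lemma~\ref{lem:risk} and symmetry,
\[
 \Risk(A_n)-\Opt=\sum_x\E[D_x\ind\{C_x=1,\ E_n\}]=q_{n,1}\Pp(E_n).
\]
As $\Pp(E_n)>0$, we obtain \eqref{eq:ratio}, which excludes every $c>0$.
\end{proof}

\paragraph{Absolute sizes.}
The first stage gives $\Pp(C_1=1)\sim n\eps/3$, and the second gives $\Pp(E_n\mid C_1=1)\to8/9$. Any of the three points can be the singleton, so $\Pp(E_n)\sim\frac89n\eps$. This recovers the further estimates $\Risk(A_n)-\Opt\sim\frac{10}9n2^{-n}$ and $P(A_n)\sim\frac4{27}n(\frac23)^n$ of \citet{at2026}.

\section{Larger domains and the best possible factor}\label{sec:larger}
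The second stage depends only on whether one of the other weights exceeds all the rest, so it applies on any domain. With four or more points the first stage becomes easier, because the posterior concentrates on a single value. We keep the definitions of $\eps$, $E_n$, $q_{n,1}$ and $A_n$.

\begin{proposition}[Failure on larger domains]\label{prop:larger}
Fix $N\ge4$ and take the $N$-entry lists $(\eps,\ldots,\eps,1)$. Then
\[
 \tau_{n,1}\to\frac1N,\qquad
 q_{n,1}\sim\frac{2N-1}{2N-2}\,2^{-n/2},\qquad
 \frac{P(A_n)}{\Risk(A_n)-\Opt}\sim\frac{2N-2}{N(2N-1)}\,2^{n/2}.
\]
\end{proposition}
\begin{proof}
Put $\lambda=D_1(1-D_1)^{n-1}$, so that $n\lambda=\Pp(C_1=1\mid W)\le1$. With probability at least $N^{-N}$ all weights are equal, and then $D_1=1/N$ and $\lambda=N^{-1}(1-1/N)^{n-1}$. Otherwise $D_1\le\eps$ or $D_1\ge1/(N-\frac12)$. In both cases $\lambda=o((1-1/N)^n)$ uniformly, using $2^{-1/2}<3/4\le1-1/N$ in the first. Hence $\tau_{n,1}\to1/N$.

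Let $\rho=\Pp(E_n\mid W,\ C_1=1)$ be the probability that the other $n-1$ draws coincide. Let $G$ be the event that exactly one of $W_2,\ldots,W_N$ equals $1$. It is independent of $W_1$, and its probability is positive and does not depend on $n$. Off $G$, no point carries more than half of $W_2+\cdots+W_N$, so $\rho\le2^{2-n}$ and $\lambda\rho\le4\eps^2/n$. On $G$ we have $\rho\to1$, and $(D_1,\lambda)$ is coordinatewise asymptotic to $(\eps,\eps)$ if $W_1=\eps$ and to $(\frac12,\eps^2)$ if $W_1=1$. These two cases have prior odds $N-1$ to $1$. Therefore
\[
 q_{n,1}=\frac{\E[D_1\lambda\rho]}{\E[\lambda\rho]}
 \sim\frac{(N-1)\eps^2+\frac12\eps^2}{(N-1)\eps}=\frac{2N-1}{2N-2}\,\eps.
\]
The proof of the identity in \eqref{eq:ratio} did not use $N=3$, so the last claim follows.
\end{proof}

On a fixed domain, no choice of list or learner gives a ratio of larger order.

\begin{proposition}[A valid sample-size-dependent factor]\label{prop:valid}
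For every list of $N$ positive numbers, every $n\ge1$ and every learner,
\[
 \Risk(A)-\Opt\ge N^{-3/2}\,2^{-n/2}\,P(A).
\]
\end{proposition}
\begin{proof}
Fix a possible sample $Z$, with counts $c_1,\ldots,c_N$, and a point $x$ with $c_x\ge1$. The likelihood of $Z$ given $D$ is proportional to $L(D)=\prod_jD_j^{c_j}$. Raise $W_x$ to $W_x'=\max_jW_j$, keep the other weights, and let $T'$ and $D'$ be the new total and normalized vector. Then $T\le T'\le2T$ and $W_x'\ge T'/N$, so
\[
 D_x'\ge\frac1N,\qquad
 \frac{L(D')}{L(D)}=\left(\frac{W_x'}{W_x}\right)^{c_x}\left(\frac T{T'}\right)^n\ge\frac{2^{-n}}{ND_x}.
\]
The value $W_x'$ is an entry of the list, and $W_x$ takes each such value with probability at least $1/N$, independently of the other weights. Hence, for every outcome of the weights,
\[
 \E[D_xL(D)\mid (W_j)_{j\ne x}]\ge\frac1ND_x'L(D')\ge\frac{2^{-n}}{N^3}\,\frac{L(D)}{D_x}.
\]
Take expectations and divide by $\E[L(D)]$. With $q=\E[D_x\mid S=Z]$, Jensen's inequality gives
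\[
 q\ge N^{-3}2^{-n}\,\E[1/D_x\mid S=Z]\ge N^{-3}2^{-n}/q.
\]
Thus $q\ge N^{-3/2}2^{-n/2}$. Given $S$, the errors on observed points are independent of $D$, so $D_x$ may be replaced by $\E[D_x\mid S]$ in Lemma~\ref{lem:risk}. The claim follows because every $\tau_{n,\ell}$ is at most one.
\end{proof}

\section{Discussion}
In the example of Assylbekov and Takhanov, both coefficients come from the posterior of $D_1$ given its own count. The value $1/3$ dominates the mean of that posterior, and the coincidence of the remaining draws removes it. For each fixed $N\ge4$ and fair labels, Propositions~\ref{prop:larger} and~\ref{prop:valid} show that the largest valid multiplier of Feldman's penalty has order $2^{-n/2}$. As in the original theorem, the lists here depend on $n$ and the learner errs only on a rare event. These examples therefore leave open how accurate the bound is for a fixed long-tailed list.

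\section*{AI Disclosure}
The proofs and text of this note were produced by an AI system.

\begin{thebibliography}{3}
\bibitem[Assylbekov and Takhanov(2026)]{at2026}
Zhenisbek Assylbekov and Rustem Takhanov.
\newblock Posterior frequencies and the cost of not fitting: A correction to a memorization lower bound.
\newblock arXiv:2610.20402, 2026.

\bibitem[Feldman(2021)]{feldman2021}
Vitaly Feldman.
\newblock Does learning require memorization? A short tale about a long tail.
\newblock arXiv:1906.05271v4, 2021. Conference version in STOC 2020.

\bibitem[Good(1953)]{good1953}
I.~J. Good.
\newblock The population frequencies of species and the estimation of population parameters.
\newblock \emph{Biometrika}, 40(3--4):237--264, 1953.
\end{thebibliography}
\end{document}
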